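# Primal recovery from arbitrary dual maximizing sequences of the penalty Lagrangian

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a convex program with finite dual optimal value, Rockafellar showed that approximate minimization of the penalty Lagrangian along a bounded dual maximizing sequence yields an asymptotically minimizing primal sequence. The conclusion can fail for unbounded sequences. It is shown here that a short search between each multiplier vector and the origin restores it for every maximizing sequence, with the penalty parameter fixed. The objective excess and the squared constraint violation are then at most an absolute constant times the sum of the dual error and the subproblem tolerance. The cost of such a recovery is also determined. Given bounds $\varepsilon$ and $\Delta$ on the dual errors at a multiplier vector and at the origin, the best primal error that $N$ minimizations of accuracy $\varepsilon$ can guarantee has order $\varepsilon^{1-\kappa}\Delta^{\kappa}$, where $\kappa=2/(3^N+1)$, provided $(\Delta/\varepsilon)^\kappa$ exceeds an absolute constant. The lower bound is for deterministic procedures which see the problem only through these minimizations, and it uses linear programs with $O(N^2)$ constraints.

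## 1. Introduction

Let $X$ be a nonempty convex subset of a real linear space $E$, and let $f_0,\dots,f_m$ be real-valued convex functions on $X$. We consider the problem

$$\text{(P)}\qquad \text{minimize } f_0(x) \text{ over } x\in X,\quad\text{subject to } f_i(x)\le 0,\quad i=1,\dots,m.$$

Write $f=(f_1,\dots,f_m)$ and $\theta(t)=\max\{0,t\}$, with $\theta$ applied to vectors componentwise. For a fixed $r>0$, the penalty (or augmented) Lagrangian and its dual function are

$$L_r(x,y)=f_0(x)+\frac{|\theta(y+2rf(x))|^2-|y|^2}{4r},\qquad g_r(y)=\inf_{x\in X}L_r(x,y).\tag{1.1}$$

Throughout, the dual optimal value $v=\sup g_r$ is assumed finite. Infeasibility is measured by

$$V(x)=r|\theta(f(x))|^2 .$$

A point $x\in X$ is an *$\alpha$-minimizer at $y$* if $L_r(x,y)\le g_r(y)+\alpha$.

The central result of Rockafellar [14, Theorem 4.1] separates the solution of the dual from the recovery of a primal solution. Suppose that $\varepsilon_k=v-g_r(y^k)\to0$, that $x^k$ is an $\alpha_k$-minimizer at $y^k$ with $\alpha_k\to0$, and that $\{y^k\}$ is *bounded*. Then $\{x^k\}$ is asymptotically minimizing for (P), however the $y^k$ were found. Boundedness is a serious restriction: if the dual supremum is not attained, no maximizing sequence has this property. The size of the multipliers also affects the rate, since the proof bounds $f_0(x^k)-v$ by a quantity of order $\alpha_k+|y^k|\sqrt{(\varepsilon_k+\alpha_k)/r}$.

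Later work known to us either keeps some such dependence or uses more information about the dual sequence. The nonconvex extension in [15] again assumes bounded multipliers. For strongly convex objectives, Lu and Johansson [9] bound the objective excess at a Lagrangian minimizer by a multiple of $|y|\sqrt{\varepsilon}$, where $\varepsilon$ is the dual error; see [10] for quadratic programs. Dolgopolik's general convergence theorem [5] takes as a hypothesis that $\liminf\,[L_r(x^k,y^k)-f_0(x^k)]\ge0$, which is exactly what may fail. Andrews, Carpentier and Taylor [1] dispense with dual solutions, and even with feasibility, but they treat the particular sequence generated by the method of multipliers. Accuracy certificates [6, 11] average the minimizers collected during a run of the dual algorithm on a bounded set. Double smoothing [4] changes the dual problem. The extraction scheme of Carmon, Jambulapati, O'Carroll and Sidford [3] solves logarithmically many recursively regularized minimax problems.

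In this paper only the vector $y$ is given, and the only operation used is approximate minimization of $L_r(\cdot,z)$, with $r$ fixed. Put

$$\varepsilon=v-g_r(y),\qquad \Delta=v-g_r(0).\tag{1.2}$$

Theorem 3.1 shows that at most $2+\lceil\log_2\log_2(2+\Delta/\alpha)\rceil$ minimizations of accuracy $\alpha>0$ yield a point with

$$f_0(x)-v\le\varepsilon+2\alpha,\qquad V(x)\le6(\varepsilon+\alpha).$$

No knowledge of $v$, $\varepsilon$ or $\Delta$ is needed, and neither the errors nor the count depend on $|y|$ or $m$. Thus every maximizing sequence yields an asymptotically minimizing one. Example 2.1 shows that some change in the original rule is unavoidable.

We then ask what can be done with only $N$ minimizations, when upper bounds for $\varepsilon$ and $\Delta$ are known. Theorems 4.1 and 5.1 give the trade-off between objective excess and infeasibility, up to absolute constant factors in the two tolerances. If the two are weighted equally, the optimal exponent of $\varepsilon$ is

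$$1-\frac{2}{3^N+1}\;=\;\frac12,\ \frac45,\ \frac{13}{14},\ \frac{40}{41},\ \dots\qquad(N=1,2,3,4,\dots).$$

An error of order $\varepsilon$ therefore costs $\log_3\log_2(\Delta/\varepsilon)+O(1)$ minimizations. The lower bound applies to deterministic procedures that see (P) only through minimizations at arbitrary, adaptively chosen multipliers, and it allows $m$ to grow with $N$.

Several of the tools are familiar. The dependence of the objective error on $y\cdot\nabla g_r(y)$ is explicit in [9, 14], and line searches are used to fix the sign of similar inner products in [13]. Bisection on a logarithmic scale appears in [2, 7]. Mixing two Lagrangian minimizers with slopes of opposite sign is standard in Lagrangian relaxation, cf. [8]. The lower bound uses a resisting oracle with orthogonal directions, in the manner of Nemirovski and Yudin [12]. To our knowledge, the recovery theorems and the matching lower bound are new.

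## 2. The penalty Lagrangian along a ray

We use the following facts from [14, Theorems 3.1 and 3.2, Corollary 3.3]. One has

$$L_r(x,z)=\min\{f_0(x)+r|u|^2+u\cdot z:\ u\ge f(x)\},\tag{2.1}$$

and the minimum is attained at the vector $u(x,z)$ with components $\max\{f_i(x),-z_i/2r\}$. In particular, $L_r(x,0)=f_0(x)+V(x)$. The function $g_r$ is finite, concave and differentiable on $\mathbf R^m$, and

$$g_r(z+w)\ge g_r(z)+w\cdot\nabla g_r(z)-|w|^2/4r\quad\text{for all } z,w.\tag{2.2}$$

It has the same supremum as the ordinary dual function, which is obtained from $L_0(x,z)=f_0(x)+z\cdot f(x)$, $z\ge0$.

The left side of (2.2) is at most $v$, and it is also at most $L_r(x,z)+w\cdot u(x,z)$. Optimizing in $w$ gives the estimates of [14, Lemmas 4.2 and 4.3]:

$$r|\nabla g_r(z)|^2\le v-g_r(z),\qquad r|u(x,z)-\nabla g_r(z)|^2\le L_r(x,z)-g_r(z).$$

Since $u(x,z)\ge f(x)$, it follows that

$$\sqrt{V(x)}\le\sqrt r\,|u(x,z)|\le\sqrt{v-g_r(z)}+\sqrt{L_r(x,z)-g_r(z)}.\tag{2.3}$$

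A sequence in $X$ is *asymptotically feasible* if $V(x^k)\to0$. It is *asymptotically minimizing* if, in addition, $\limsup f_0(x^k)$ is as small as is possible for such sequences. Taking $u=\theta(f(x))$ in (2.1), we see that every asymptotically feasible sequence satisfies $\liminf f_0(x^k)\ge g_r(z)$ for all $z$. Hence the conditions

$$V(x^k)\to0,\qquad \limsup f_0(x^k)\le v\tag{2.4}$$

imply that $\{x^k\}$ is asymptotically minimizing and that $f_0(x^k)\to v$.

Estimate (2.3) does not involve the size of $z$, so feasibility presents no difficulty. The objective does.

**Example 2.1.** Let

$$X=\{x\in\mathbf R^3:\ x_1^2\le x_2x_3,\ 0\le x_2\le1,\ 0\le x_3\le1\},\qquad f_0(x)=x_3,\qquad f(x)=(x_1,x_2).$$

The set $X$ is compact and convex, the origin is the only optimal solution, $0$ is a Kuhn–Tucker vector, and $v=0$. Put

$$x^k=(-1/k,\,1/k^2,\,1),\qquad \zeta^k=(2k,\,k^2),\qquad y^k=\zeta^k-2rf(x^k).$$

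On $X$ we have $L_0(x,\zeta^k)\ge(\sqrt{x_3}-k\sqrt{x_2})^2\ge0$, and $L_0(x^k,\zeta^k)=0$. The convex functions $L_r(\cdot,y^k)$ and $L_0(\cdot,\zeta^k)$ have the same gradient at $x^k$. Therefore $x^k$ minimizes $L_r(\cdot,y^k)$ over $X$ exactly, and

$$g_r(y^k)=-r|f(x^k)|^2\to0=v.$$

Thus $\{y^k\}$ is maximizing, but $f_0(x^k)=1$ for every $k$.

Now fix $y\in\mathbf R^m$ and $\alpha\ge0$, and define

$$\delta(t)=v-g_r((1-t)y),\qquad 0\le t\le1.$$

This function is convex and nonnegative, with $\delta(0)=\varepsilon$ and $\delta(1)=\Delta$. By a *probe at $t$* we mean an $\alpha$-minimizer $x$ at $(1-t)y$, together with the computable quantities

$$u=u(x,(1-t)y),\qquad a=f_0(x)+r|u|^2,\qquad \sigma=u\cdot y.$$

We call $\sigma$ the *slope* of the probe.

**Lemma 2.2.** *A probe at $t$ satisfies*

$$a+(1-t)\sigma\le v+\alpha,\tag{2.5}$$

$$\delta(s)\ge\delta(t)+(s-t)\sigma-\alpha\quad\text{for } 0\le s\le1,\tag{2.6}$$

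$$0\le\delta(t)\le\varepsilon+\alpha+t\sigma,\qquad (1-t)\sigma\le\Delta+\alpha,\tag{2.7}$$

$$\sqrt r\,|u|\le\sqrt{\delta(t)}+\sqrt\alpha.\tag{2.8}$$

*If $(\bar x,\bar u,\bar a,\bar\sigma)$ is a convex combination of the quadruples $(x,u,a,\sigma)$ of one or more probes, then*

$$f_0(\bar x)\le L_r(\bar x,0)\le\bar a,\qquad L_r(\bar x,y)\le\bar a+\bar\sigma,\qquad V(\bar x)\le r|\bar u|^2.\tag{2.9}$$

**Proof.** By (2.1),

$$a+(1-t)\sigma=L_r(x,(1-t)y)\le v-\delta(t)+\alpha,$$

which gives (2.5). Also by (2.1), $a+(1-s)\sigma\ge L_r(x,(1-s)y)\ge v-\delta(s)$. Subtraction gives (2.6), and the cases $s=0$ and $s=1$ give (2.7). Inequality (2.8) is contained in (2.3). Finally, convexity yields $f(\bar x)\le\bar u$ and $f_0(\bar x)+r|\bar u|^2\le\bar a$, so (2.9) follows from (2.1). ∎

A single minimization per step is already enough if something is known about the dual errors.

**Corollary 2.3.** *Let $\varepsilon_k=v-g_r(y^k)$, and let $x^k$ be an $\alpha_k$-minimizer at $(1-t_k)y^k$, where $0<t_k\le1$. If $t_k\to0$ and $(\varepsilon_k+\alpha_k)/t_k\to0$, then $\{x^k\}$ is asymptotically minimizing.*

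**Proof.** By (2.5) and (2.7), $f_0(x^k)-v\le\alpha_k+(\varepsilon_k+\alpha_k)/t_k$. By (2.8) and the convexity of $\delta$, $V(x^k)^{1/2}\le(\varepsilon_k+t_k\Delta)^{1/2}+\alpha_k^{1/2}$. Hence (2.4) holds. ∎

## 3. Maximizing sequences without boundedness

The choice of $t_k$ in Corollary 2.3 requires information that may not be available, and it loses accuracy. Both defects are removed by the following procedure, whose only inputs are $y$ and $\alpha>0$. Write $t_j=2^{-j}$, and let $\sigma_j$ be the slope of the probe made at $t_j$.

1. Probe at $t_1$. If $\sigma_1\le0$, return that point.
2. Let $J$ be the least integer $j\ge1$ with $t_j\sigma_1\le\alpha$. Probe at $t_J$, using the first probe if $J=1$. If $\sigma_J>0$, return that point.
3. Now $\sigma_1>0\ge\sigma_J$. By bisection on the integer index, find $j$ with $\sigma_j>0\ge\sigma_{j+1}$. Return the convex combination of these two probes for which $\bar\sigma=0$.

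The bisection keeps a positive slope at its smaller index and a nonpositive slope at its larger index, so the slopes need not be monotone.

**Theorem 3.1.** *Let $y\in\mathbf R^m$ and $\alpha>0$ be arbitrary, and let $\varepsilon$ and $\Delta$ be given by (1.2). The procedure makes at most*

$$2+\lceil\log_2\log_2(2+\Delta/\alpha)\rceil$$

*probes, and it returns a point $x\in X$ such that*

$$f_0(x)+V(x)\le v+\varepsilon+2\alpha,\tag{3.1}$$

$$L_r(x,y)-g_r(y)\le2\varepsilon+4\alpha,\tag{3.2}$$

$$V(x)\le6(\varepsilon+\alpha).\tag{3.3}$$

**Proof.** By (2.7), $\sigma_1\le2(\Delta+\alpha)$, so $J-1\le\lceil\log_2(1+\Delta/\alpha)\rceil$. Step 3 needs at most $\lceil\log_2(J-1)\rceil$ further probes. This gives the count.

By (2.9), inequalities (3.1) and (3.2) will follow once we show that the returned point has

$$\bar a\le v+\varepsilon+2\alpha,\qquad \bar a+\bar\sigma\le v+\varepsilon+4\alpha.\tag{3.4}$$

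We use (2.5) also in the form

$$a+\sigma\le v+\alpha+t\sigma.\tag{3.5}$$

If the procedure stops in Step 1, then $|\sigma_1|/2\le\varepsilon+\alpha$ by (2.7). Thus (2.5) gives $a\le v+\varepsilon+2\alpha$, and (3.5) gives $a+\sigma_1\le v+\alpha$.

If it stops in Step 2, then $a\le v+\alpha$ by (2.5). In view of (3.5), it is enough to show that $t_J\sigma_J\le3\alpha$. This is clear if $J=1$. If $J\ge2$, apply (2.6) to the probes at $t_1$ and $t_J$, each evaluated at the other parameter, and add. We get

$$(t_1-t_J)(\sigma_J-\sigma_1)\le2\alpha.$$

Since $t_J\le t_1-t_J$, it follows that $t_J\sigma_J\le t_J\sigma_1+2\alpha\le3\alpha$.

In Step 3, let $\lambda$ be the weight of the probe at $t_j$, so that $\lambda\sigma_j=(1-\lambda)|\sigma_{j+1}|$. Since $t_j=2t_{j+1}$,

$$\lambda t_j\sigma_j+(1-\lambda)t_{j+1}\sigma_{j+1}=(1-\lambda)t_{j+1}|\sigma_{j+1}|\le\varepsilon+\alpha$$

by (2.7). Averaging (3.5) gives $\bar a=\bar a+\bar\sigma\le v+\varepsilon+2\alpha$. Thus (3.4) holds in all cases.

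Finally, (2.3) at $z=y$ and (3.2) yield

$$V(x)\le\bigl(\sqrt\varepsilon+\sqrt{2\varepsilon+4\alpha}\bigr)^2\le3\varepsilon+\tfrac32(2\varepsilon+4\alpha),$$

which is (3.3). ∎

**Corollary 3.2.** *Let $\{y^k\}$ be any maximizing sequence for $g_r$, bounded or not, and let $0<\alpha_k\to0$. Let $x^k$ be the point returned for $y^k$ and $\alpha_k$. Then $\{x^k\}$ is asymptotically minimizing for* (P), *and with $\varepsilon_k=v-g_r(y^k)$,*

$$\max\{f_0(x^k)-v,\ V(x^k)\}\le6(\varepsilon_k+\alpha_k)\quad\text{for every } k.$$

**Proof.** The estimate follows from (3.1) and (3.3), and it implies (2.4). ∎

**Remarks.** Inequality (3.2) says that $x^k$ is itself an approximate minimizer at $y^k$. The procedure therefore selects a good point from among those admitted by [14, Theorem 4.1] with tolerance $2\varepsilon_k+4\alpha_k$. In particular, under the second-order assumptions of [14, Section 5], and with $\alpha_k=O(\varepsilon_k)$, the distance estimate of [14, Corollary 5.3] remains valid for these points.

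Being infeasible, $x^k$ may have an objective value below $v$. If a Kuhn–Tucker vector $\bar y$ exists, then $f_0(x^k)\ge v-|\bar y|\sqrt{V(x^k)/r}$. Here $\bar y$ may be taken of least norm, and $|y^k|$ again plays no part.

## 4. Recovery with a prescribed number of minimizations

When bounds on $\varepsilon$ and $\Delta$ are known, the magnitudes of the slopes can be exploited as well as their signs. Each probe then reduces the logarithmic width of the search interval by a factor of about three. Put

$$\nu_n=(3^n-1)/2,\qquad\text{so that}\quad\nu_0=0,\quad \nu_n=3\nu_{n-1}+1.$$

**Theorem 4.1.** *Let $N\ge1$, and suppose that numbers $\eta>0$, $A\ge2$ and $B\ge2$ are given with*

$$\varepsilon+\alpha\le\eta,\qquad \Delta\le AB^{\nu_N}\eta.\tag{4.1}$$

*Then the procedure below makes at most $N$ probes and returns a point $x\in X$ with*

$$f_0(x)-v\le2A\eta,\qquad V(x)\le12B\eta.\tag{4.2}$$

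Let $q_n=B^{\nu_n}$, so that $q_n=Bq_{n-1}^3$. Start with $T=1/A$ and $S=Aq_N\eta$. For $n=N,N-1,\dots,1$, probe at $t=T/q_{n-1}$ and proceed according to the slope $\sigma$.

1. If $\sigma<-A\eta$, call the probe *low*. Leave $S$ and $T$ unchanged.
2. Otherwise replace $S$ by $\min\{S,\sigma\}$. If now $tS\le B\eta$, stop and return the probe. If not, call the probe *high* and replace $T$ by $(t\eta/(BS))^{1/2}$.

If the procedure has not stopped after $N$ probes, take the last low probe and the last high probe, marked by subscripts $-$ and $+$. Return $(1-\lambda)x_-+\lambda x_+$, where

$$(1-\lambda)(1-t_-)\sigma_-+\lambda(1-t_+)\sigma_+=0.\tag{4.3}$$

That both probes exist is part of the proof, which rests on the following invariants.

**Lemma 4.2.** *Suppose that the procedure has not stopped and that $n$ probes remain, $0\le n\le N$. Let $t_-$ be the parameter of the latest low probe, or $0$ if there has been none. Then $S>0$, and*

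(i) $\delta(s)\le\eta+sS$ *for* $0\le s\le T$;

(ii) $\eta/S<T\le1/A$;

(iii) $T\le q_n\max\{t_-,\eta/S\}$.

*Moreover, a probe at $t$ which is not low satisfies $\delta(t)\le\eta+tS$ for the updated value of $S$.*

**Proof.** Initially (i) follows from $\delta(s)\le(1-s)\varepsilon+s\Delta$ and (4.1). Properties (ii) and (iii) hold because $T=q_N\eta/S$ and $q_N>1$.

Suppose that the properties hold for some $n\ge1$. A low probe preserves (i) and (ii). It makes $t_-=T/q_{n-1}$, which gives (iii) for $n-1$.

For any other probe, put $S'=\min\{S,\sigma\}$. Property (i) and (2.7) give $\delta(t)\le\eta+tS'$, which is the last assertion.

If the probe is high, then $S'>0$ and $\eta/S'<t/B$. The new value $T'$ is the geometric mean of these two numbers, so

$$\eta/S'<T'<t/B\le T.$$

This proves (ii). Since $\delta(0)\le\eta$, convexity gives $\delta(s)\le\eta+sS'$ on $[0,t]$, and hence (i).

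Finally, let $\mu=\max\{t_-,\eta/S'\}$. As $S'\le S$, the old property (iii) gives $t\le(q_n/q_{n-1})\mu=Bq_{n-1}^2\mu$. Therefore

$$T'^2=(t/B)(\eta/S')\le q_{n-1}^2\mu^2,$$

which is (iii) for $n-1$. ∎

**Proof of Theorem 4.1.** Every probe has $0<t\le1/A\le1/2$. If the procedure stops at a probe, then $\sigma\ge-A\eta$ and $\delta(t)\le(1+B)\eta$. By (2.5), (2.8) and (2.9),

$$f_0(x)-v\le\alpha+A\eta,\qquad \sqrt{V(x)}\le(2+\sqrt B)\sqrt\eta.$$

These inequalities imply (4.2).

Suppose that it does not stop. For $n=0$, properties (ii) and (iii) force $t_-\ge T>0$, so there has been a low probe. By (2.7),

$$A\eta<|\sigma_-|\le\eta/t_-.$$

Hence $T\le t_-<1/A$. Thus $T$ has been changed, and there has been a high probe. The final values of $S$ and $T$ were set at the last high probe, so

$$0<S\le\sigma_+,\qquad T^2=t_+\eta/(BS),\qquad\delta(t_+)\le\eta+t_+S.$$

Equation (4.3) has a solution $\lambda\in(0,1)$. Averaging (2.5) gives $f_0(x)\le\bar a\le v+\alpha$. Furthermore,

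$$\lambda\le\frac{2|\sigma_-|}{\sigma_+}\le\frac{2\eta}{TS},\qquad\text{whence}\qquad \lambda^2t_+S\le4B\eta.$$

Since $\delta(t_-)\le\eta$ by (2.7), inequalities (2.8) and (2.9) yield

$$\sqrt{V(x)}\le\sqrt\eta+\sqrt\alpha+\lambda\sqrt{t_+S}\le(2+2\sqrt B)\sqrt\eta.$$

For $B\ge2$ we have $(2+2\sqrt B)^2\le12B$. This completes the proof. ∎

## 5. Lower bounds and optimal rates

The procedures above stay on the segment from $y$ to the origin. We now show that, in the worst case, leaving it gains only constant factors. In this section $\varepsilon$ and $\Delta$ denote prescribed upper bounds:

$$v-g_r(y)\le\varepsilon,\qquad v-g_r(0)\le\Delta.\tag{5.1}$$

An *$N$-call procedure* is a deterministic rule which is given $E$, $m$, $r$, $y$, $\varepsilon$, $\Delta$ and, if it wishes, $v$. It learns about $X$ and the $f_i$ only through at most $N$ calls. In each call it chooses any $z\in\mathbf R^m$, in the light of the earlier answers, and receives a minimizer or approximate minimizer $x$ of $L_r(\cdot,z)$ over $X$, together with $f_0(x),\dots,f_m(x)$. At the end it names a point of $E$. The procedure of Section 4 is of this kind.

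**Theorem 5.1.** *Let $N\ge1$, $r,\varepsilon,\Delta>0$ and $A,B\ge1$ satisfy*

$$\Delta\ge16A\,(2^{18}B)^{\nu_N}\varepsilon.\tag{5.2}$$

*Put $E=\mathbf R^{N+1}$ and $m=N(N+1)+1$. There is a vector $y\in\mathbf R^m$ with the following property. For every $N$-call procedure, there are a problem* (P) *and exact answers to the calls such that*

(a) *$X$ is a simplex, the $f_i$ are linear, an optimal solution and a Kuhn–Tucker vector exist, $v=0$, and* (5.1) *holds;*

(b) *the point $x$ named by the procedure fails at least one of the conditions*

$$x\in X,\qquad f_0(x)-v\le A\varepsilon,\qquad V(x)\le B\varepsilon.$$

We first describe the construction. Multiplying $f_0$ by $\varepsilon$, $f$ by $\sqrt{\varepsilon/r}$ and the multipliers by $\sqrt{\varepsilon r}$ turns $L_1$ into $\varepsilon L_r$-units; that is, the new $L_r$ equals $\varepsilon$ times the old $L_1$, and the new $V$ equals $\varepsilon$ times the old one. We may therefore assume $r=\varepsilon=1$. We may also assume that exactly $N$ calls are made, and we number them backwards as $z^N,\dots,z^1$. Put

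$$M=2\Delta,\qquad y=(M,0,\dots,0),\qquad\gamma_n=1-2^{-n},\qquad p_n=4^{-n}(2^{18}B)^{\nu_n}.$$

Then

$$p_0=1,\qquad p_n=2^{4n+12}B\,p_{n-1}^3.\tag{5.3}$$

The simplex will have vertices $e_0,e_1,\dots,e_N$. Here $e_1,\dots,e_N$ are the first $N$ coordinate vectors, and $e_0$ is the last one, with a sign to be chosen at the end. All the $f_i$ vanish at $e_0$. Divide the constraint indices $2,\dots,m$ into blocks $G_1,\dots,G_N$ of size $N+1$.

The values of the $f_i$ at $e_n$ are fixed when call $n$ is made. They are specified by an affine function $\varphi_n$ on $\mathbf R$ and a vector $d_n\in\mathbf R^{N+1}$:

$$f_0(e_n)=-\varphi_n(1),\qquad f_1(e_n)=\frac{\varphi_n(1)-\varphi_n(0)}{M},\qquad f_{G_n}(e_n)=d_n.$$

The other blocks vanish at $e_n$. Consequently, for $\zeta\ge0$,

$$L_0(e_n,\zeta)=-\varphi_n(s)+d_n\cdot\zeta_{G_n},\qquad\text{where } s=1-\zeta_1/M.\tag{5.4}$$

We set $\varphi_0=0$, so that $L_0(e_0,\zeta)=-\varphi_0(s)$.

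We also construct nested intervals $I_n=[l_n,h_n]$ with $h_n=p_nl_n$, starting from $h_N=1/(16A)$. By (5.2), $l_N\ge1/\Delta$. Given $I_n$ with $n\ge1$, put

$$b_n=p_{n-1}l_n,\qquad c_n=h_n/p_{n-1},\qquad\tau_n=2^{-n-2}c_n,\qquad\beta_n^2=2^{-2n-5}c_n/l_n,$$

with $\beta_n>0$. Both $b_n$ and $c_n$ belong to $I_n$, and (5.3) gives

$$c_n\ge2^{4n+12}b_n,\qquad\beta_n^2=2^{2n+7}B\,p_{n-1}^2.\tag{5.5}$$

When $z^n$ is presented, let $t=1-\theta(z^n_1)/M$. There are two cases.

*Low case: $t\le\tau_n$.* Set

$$\varphi_n(s)=\gamma_n(1-s/c_n),\qquad d_n=0,\qquad I_{n-1}=[c_n,h_n].$$

*High case: $t>\tau_n$.* Set

$$\varphi_n(s)=\gamma_n(s-b_n)/l_n,\qquad d_n=\beta_nw_n,\qquad I_{n-1}=[l_n,b_n].$$

Here $w_n$ is a unit vector orthogonal to the vectors $\theta(z^j_{G_n})$, $n\le j\le N$. Such a vector exists because the block has size $N+1$. We choose its sign so that $|\theta(w_n)|^2\ge1/2$.

In either case, the answer to the call is a minimizer $x^n$ of $L_1(\cdot,z^n)$ over $\operatorname{conv}\{e_n,\dots,e_N\}$. It depends only on data already fixed. By the choice of the $w_k$, in both cases

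$$d_k\cdot\theta(z^n_{G_k})=0\qquad\text{for } 1\le k\le n.\tag{5.6}$$

**Lemma 5.2.** *Each $x^n$ minimizes $L_1(\cdot,z^n)$ over the whole simplex $X=\operatorname{conv}\{e_0,\dots,e_N\}$.*

**Proof.** Let $\zeta=\theta(z^n+2f(x^n))$. The gradient of the convex function $L_1(\cdot,z^n)$ at $x^n$ is that of the linear function $L_0(\cdot,\zeta)$. Hence $x^n$ minimizes one of these functions over a convex set containing it if and only if it minimizes the other. In particular, $L_0(x^n,\zeta)\le L_0(e_j,\zeta)$ for $j\ge n$. It remains to prove that

$$L_0(e_n,\zeta)\le L_0(e_k,\zeta)\qquad\text{for } 0\le k<n.\tag{5.7}$$

Let $s=1-\zeta_1/M$. All the functions $\varphi_j$ have slopes of absolute value at most $1/l_N\le\Delta$, so $|f_1(x^n)|\le1/2$. Therefore, by (5.5),

$$|s-t|\le1/M\le l_N/2\le\tau_n/2.\tag{5.8}$$

For $1\le k<n$, the block $G_k$ of $f(x^n)$ vanishes, so $\zeta_{G_k}=\theta(z^n_{G_k})$. By (5.4) and (5.6),

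$$L_0(e_k,\zeta)=-\varphi_k(s)\qquad\text{for } 0\le k<n.$$

Suppose that $n$ is low. Then $L_0(e_n,\zeta)=-\varphi_n(s)$, and $s\le2^{-n}c_n$ by (5.8). Hence

$$\varphi_n(s)\ge\gamma_n-2^{-n}=\gamma_{n-1}\ge0,$$

which settles $k=0$. For a high $k<n$ we have $b_k\ge c_n\ge s$, so $\varphi_k(s)\le0$. For a low $k<n$ and $s\ge0$, we have $\varphi_k(s)\le\gamma_k\le\gamma_{n-1}$. For a low $k<n$ and $s<0$, the inequality $\varphi_k(s)\le\varphi_n(s)$ follows from $\gamma_k\le\gamma_n$ and $c_k\ge c_n$. Thus (5.7) holds.

Suppose that $n$ is high. Since $|f_{G_n}(x^n)|\le\beta_n$, we have $|\zeta_{G_n}-\theta(z^n_{G_n})|\le2\beta_n$. So (5.4) and (5.6) give

$$-L_0(e_n,\zeta)\ge\varphi_n(s)-2\beta_n^2.$$

By (5.8) and (5.5), $s\ge2^{-n-3}c_n\ge b_n$. Using (5.5) once more,

$$l_n\bigl[\varphi_n(s)-2\beta_n^2\bigr]\ge\gamma_{n-1}s+\bigl(2^{-n}s-b_n-2^{-2n-4}c_n\bigr)\ge\gamma_{n-1}s.$$

Thus $-L_0(e_n,\zeta)\ge\gamma_{n-1}s/l_n\ge0$, which settles $k=0$. For a high $k<n$ we have $l_k\ge l_n$, so $\varphi_k(s)\le\gamma_{n-1}s/l_n$. For a low $k<n$ we have $c_k\le b_n\le s$, so $\varphi_k(s)\le0$. Again (5.7) holds. ∎

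The last interval $I_0$ consists of a single point $t^*$, with $0<t^*\le1/(16A)$. By construction,

$$c_n\le t^*\ \text{ for low } n,\qquad t^*\le b_n\ \text{ for high } n.\tag{5.9}$$

**Lemma 5.3.** *If $x\in\operatorname{conv}\{e_1,\dots,e_N\}$ and $V(x)\le B$, then $f_0(x)>A$.*

**Proof.** Write $x=\sum\lambda_ne_n$. For a high $n$, the block $G_n$ contributes at least $\lambda_n^2\beta_n^2/2$ to $V(x)$. By (5.5),

$$\lambda_n\le2^{-n-3}/p_{n-1}.$$

The high vertices therefore have total weight at most $1/8$. They satisfy $f_0(e_n)\ge-1/l_n$, so by (5.9),

$$\sum_{n\text{ high}}\lambda_nf_0(e_n)\ge-\sum_{n\text{ high}}\frac{2^{-n-3}}{b_n}\ge-\frac1{8t^*}.$$

For a low $n$ we have $\gamma_n\ge1/2$ and $c_n\le t^*\le1/2$, so

$$f_0(e_n)=\gamma_n(1-c_n)/c_n\ge1/(4t^*).$$

Consequently

$$f_0(x)\ge\frac{7}{32t^*}-\frac1{8t^*}=\frac3{32t^*}\ge\frac32A.\qquad∎$$

**Proof of Theorem 5.1.** Run the procedure against the construction. The answers do not depend on the sign of $e_0$, and by Lemma 5.2 they are exact for either sign. Choose the sign so that the named point $x$ has $x\cdot e_0\le0$. If $x\in X$, then $x\in\operatorname{conv}\{e_1,\dots,e_N\}$, and Lemma 5.3 gives (b).

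For (a), let $\bar y=(1-t^*)y$. By (5.4) and (5.9), $L_0(e_n,\bar y)=-\varphi_n(t^*)\ge0$ for every $n$. The vertex $e_0$ is feasible and $f_0(e_0)=0$. Hence $e_0$ is optimal, $\bar y$ is a Kuhn–Tucker vector, and $v=0$.

Finally, $L_1(\cdot,z)\ge L_0(\cdot,z)$ for $z\ge0$, by (2.1). Therefore

$$g_1(y)\ge-\max_n\varphi_n(0)\ge-1,\qquad g_1(0)\ge-\max_n\varphi_n(1)\ge-\Delta.$$

This is (5.1). ∎

Conditions (4.1) and (5.2) involve the same product $AB^{\nu_N}$. The two theorems thus determine the attainable pairs of tolerances up to absolute constant factors, uniformly in $N$.

To state the case of equal tolerances, let the *error* of a point $x\in X$ be $\max\{f_0(x)-v,V(x)\}$, and let the error be $+\infty$ outside $X$. Let $R_N(\varepsilon,\Delta)$ be the infimum, over $N$-call procedures, of the worst-case error. The worst case is taken over all convex problems with finite $v$, all $y$ satisfying (5.1), and all answers that are $\varepsilon$-minimizers.

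**Corollary 5.4.** *Let $\kappa=2/(3^N+1)$. If $(\Delta/\varepsilon)^\kappa\ge2^{18}$, then*

$$2^{-18}\,\varepsilon^{1-\kappa}\Delta^\kappa\le R_N(\varepsilon,\Delta)\le24\,\varepsilon^{1-\kappa}\Delta^\kappa.\tag{5.10}$$

*For each fixed $C\ge48$, the least $N$ with $R_N(\varepsilon,\Delta)\le C\varepsilon$ is*

$$\log_3\log_2(\Delta/\varepsilon)+O(1)\qquad\text{as }\Delta/\varepsilon\to\infty.$$

**Proof.** Note that $\kappa=1/(\nu_N+1)$. For the upper bound in (5.10), apply Theorem 4.1 with $\alpha=\varepsilon$, $\eta=2\varepsilon$ and $A=B=(\Delta/\varepsilon)^\kappa$. For the lower bound, apply Theorem 5.1 with $A=B=2^{-18}(\Delta/\varepsilon)^\kappa$.

If $\nu_N+1\ge\log_2(\Delta/\varepsilon)$, then Theorem 4.1 with $A=B=2$ and $\eta=2\varepsilon$ gives $R_N\le48\varepsilon$. Conversely, if $R_N\le C\varepsilon$, then (5.10) forces $(\Delta/\varepsilon)^\kappa\le2^{18}C$, that is,

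$$\nu_N+1\ge\frac{\log_2(\Delta/\varepsilon)}{18+\log_2C}.$$

Since $\nu_N+1=(3^N+1)/2$, the last assertion follows. ∎

**Remarks.** When $\alpha$ is of the order of $\varepsilon$, the procedure of Section 3 attains an error of order $\varepsilon$ without knowing any of the constants. Its number of calls exceeds the optimal number by a factor of at most $\log_2 3+o(1)$ as $\Delta/\varepsilon\to\infty$.

The lower bound concerns recovery through the subproblems of [14], with $r$ fixed. It makes no assertion about methods which increase the penalty, use randomization, or inspect the data of (P) directly. Nor does it exclude a better exponent when $m$ is held fixed and $N$ is large.
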